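# A Short Proof of Ergodic Convergence to a Zero of the Extended Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of a theorem of Moudafi and Théra on Passty's scheme and the barycentric-proximal method. Suppose that the extended sum of two maximal monotone operators on a Hilbert space is maximal monotone, and that the step sizes are square summable but not summable. Then every weak cluster point of the weighted averages of the iterates is a zero of the extended sum. If zeros exist and an enlargement of the first operator is bounded at each of them, the averages converge weakly. Both statements, for both methods, follow from one resolvent inequality, obtained by expanding a square. An example in the plane shows that the boundedness assumption cannot be dropped.

*Mathematics Subject Classification.* 47H05, 49J52, 90C30.

*Key words and phrases.* Maximal monotone operators, enlargements, extended sum, splitting methods, ergodic convergence.

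## 1. Introduction and preliminaries

Convex minimization problems, saddle point problems and monotone variational inequalities all lead to an inclusion $0\in T(x)$ with $T$ monotone. For maximal monotone $T$, the proximal point algorithm [13] solves it by iterating resolvents. When $T=A+B$, one prefers to use the resolvents of $A$ and $B$ separately. Passty [10] composes them, while Lehdili and Lemaire [7] average them.

The pointwise sum need not be maximal, and this has motivated larger sums: the variational sum of Attouch, Baillon and Théra [1] and the extended sum of Revalski and Théra [12]. Moudafi and Théra [8, Theorem 2] showed that both splitting methods can be used to approximate a zero of the extended sum, provided that it is maximal monotone. Lassonde and Nagesseur [6] later studied a forward-backward method for the extended sum.

Our purpose is to simplify the proof in [8], the only one known to us. That proof runs a separate chain of estimates for each method, carries doubly indexed approximating sequences through three successive limits, and ends by quoting a variant of Opial's lemma. We put a free vector into the basic resolvent estimate (Lemma 1). In this form the estimate can be composed and averaged as it stands, so each method takes one step. No approximating sequences are needed, and no convergence lemma is quoted.

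The overall plan is classical. Telescoping an estimate and then invoking maximality goes back to Bruck [4], Brézis and Lions [3] and Passty [10]; see the survey [11]. The final uniqueness argument, which we write out, is that of Opial [9] as adapted to averages in [10]. Without the free vector, Lemma 1 is a variant of familiar estimates, such as [8, (15)–(16)] and [2, Lemma 4.1].

In the sequel $X$ is a real Hilbert space and $A,B:X\rightrightarrows X$ are maximal monotone. For $\lambda>0$, the resolvent $J_\lambda^A:=(I+\lambda A)^{-1}$ is single-valued and defined on all of $X$. For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of $A$ (see [5]) is
$$
A^\varepsilon x:=\{a\in X:\ \langle p-x,\,p^*-a\rangle\ge-\varepsilon\ \text{ for all }(p,p^*)\in \operatorname{Gr}A\}.
$$
This set contains $Ax$ and increases with $\varepsilon$. It is weakly closed, being an intersection of closed half-spaces.

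## 2. The extended sum and two splitting methods

The *extended sum* of $A$ and $B$ is defined in [12] by
$$
(A\underset{e}{+}B)x:=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x},
$$
with closures taken in the weak topology. We write $S:=(A\underset{e}{+}B)^{-1}(0)$ for its set of zeros.

Two facts from [12] will be used only in Corollary 3 and Example 4. First, if $A+B$ is maximal monotone, then $A\underset{e}{+}B=A+B$. Second, if $f,g$ are proper lower semicontinuous convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, then $\partial f\underset{e}{+}\partial g=\partial(f+g)$, which is a maximal monotone operator.

Fix $x_0\in X$ and positive numbers $\lambda_n$. *Passty's scheme* is
$$
x_n=J_{\lambda_n}^A J_{\lambda_n}^B x_{n-1},\qquad n\ge1. \tag{1}
$$
The *barycentric-proximal method*, with equal parameters for the two operators as in [8], is
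$$
x_n=\tfrac12\big(J_{\lambda_n}^A x_{n-1}+J_{\lambda_n}^B x_{n-1}\big),\qquad n\ge1. \tag{2}
$$
In either case, the weighted averages are
$$
z_n:=\frac1{\sigma_n}\sum_{k=1}^n\lambda_kx_k,\qquad\text{where }\ \sigma_n:=\sum_{k=1}^n\lambda_k .
$$

## 3. The main result

We begin with the resolvent inequality, in which $h$ is the free vector.

**Lemma 1.** *Let $\lambda>0$, $\varepsilon\ge0$ and $a\in A^\varepsilon x$. For all $w,h\in X$,*
$$
\|J_\lambda^Aw-x+h+\lambda a\|^2\le\|w-x+h\|^2+\|h+\lambda a\|^2+2\lambda\varepsilon .
$$

*Proof.* Put $p=J_\lambda^Aw$, $d=w-p-\lambda a$ and $k=h+\lambda a$. Since $(w-p)/\lambda\in Ap$, we have $\langle p-x,d\rangle\ge-\lambda\varepsilon$. Since $w-x+h=(p-x+k)+d$,
$$
\|w-x+h\|^2+\|k\|^2=\|p-x+k\|^2+\|d+k\|^2+2\langle p-x,d\rangle\ge\|p-x+k\|^2-2\lambda\varepsilon.\qquad\square
$$

**Theorem 2** (Moudafi and Théra). *Suppose that $A\underset{e}{+}B$ is maximal monotone and that*
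$$
\sum_{n\ge1}\lambda_n^2<+\infty,\qquad\sum_{n\ge1}\lambda_n=+\infty .
$$
*Let $\{x_n\}$ be generated by (1) or by (2).*

(i) *Every weak limit of a subsequence of $\{z_n\}$ belongs to $S$.*

(ii) *If $S\neq\emptyset$ and, for each $u\in S$, the set $A^\eta u$ is bounded for some $\eta>0$, then $\{z_n\}$ converges weakly to a point of $S$.*

This contains the full statement of [8, Theorem 2]. The local boundedness of the enlargement on $S$ assumed there implies the pointwise boundedness in (ii). The assumption $\operatorname{Dom}A\cap\operatorname{Dom}B\ne\emptyset$ made there is not needed.

*Proof.* Let $\varepsilon\ge 0$, $a\in A^\varepsilon x$ and $b\in B^\varepsilon x$, and write $\lambda=\lambda_n$. For (1), apply Lemma 1 to $A$ with $h=\lambda b$, and then to $B$ with $h=0$:
$$
\begin{aligned}
\|x_n-x+\lambda(a+b)\|^2&\le\|J^B_\lambda x_{n-1}-x+\lambda b\|^2+\lambda^2\|a+b\|^2+2\lambda\varepsilon\\
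&\le\|x_{n-1}-x\|^2+\lambda^2\|b\|^2+\lambda^2\|a+b\|^2+4\lambda\varepsilon .
\end{aligned}
$$
For (2), apply it to $A$ and to $B$ with $h=0$, and use the convexity of $\|\cdot\|^2$:
$$
\|x_n-x+\tfrac\lambda2(a+b)\|^2\le\|x_{n-1}-x\|^2+\tfrac{\lambda^2}2\big(\|a\|^2+\|b\|^2\big)+2\lambda\varepsilon .
$$
Expand the left-hand sides. With $c=2$ for (1) and $c=1$ for (2), both methods satisfy
$$
\|x_n-x\|^2+c\lambda_n\big(\langle a+b,x_n-x\rangle-2\varepsilon\big)\le\|x_{n-1}-x\|^2+\lambda_n^2\big(\|a\|^2+\|b\|^2\big). \tag{3}
$$

(i) Let $z$ be the weak limit of a subsequence of $\{z_n\}$. Summing (3) gives
$$
c\,\sigma_n\big(\langle a+b,z_n-x\rangle-2\varepsilon\big)\le\|x_0-x\|^2+\big(\|a\|^2+\|b\|^2\big)\sum_{k\ge1}\lambda_k^2 .
$$
As $\sigma_n\to+\infty$, it follows that $\langle a+b,z-x\rangle\le2\varepsilon$. Thus the weakly closed set $\{y:\langle y,z-x\rangle\le2\varepsilon\}$ contains $A^\varepsilon x+B^\varepsilon x$, and hence also its weak closure. Since $x\in X$ and $\varepsilon>0$ are arbitrary,
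$$
\langle 0-y,\,z-x\rangle\ge0\qquad\text{whenever }y\in(A\underset{e}{+}B)x .
$$
By maximality, $z\in S$.

(ii) Let $u\in S$, let $M$ bound the norm on $A^\eta u$, and let $0<\varepsilon\le\eta$. The set $A^\varepsilon u$ is weakly compact and $B^\varepsilon u$ is weakly closed. Their sum is therefore weakly closed, and so it contains $0$. We may thus use (3) with $x=u$, $b=-a$ and $\|a\|\le M$. Letting $\varepsilon\to0$, we obtain
$$
\|x_n-u\|^2\le\|x_{n-1}-u\|^2+2M^2\lambda_n^2. \tag{4}
$$
The nonnegative sequence $\|x_n-u\|^2+2M^2\sum_{k>n}\lambda_k^2$ is then nonincreasing, so $\|x_n-u\|$ converges for every $u\in S$. In particular $\{z_n\}$ is bounded, and it remains to show that any two weak subsequential limits $u,v$ of $\{z_n\}$ coincide. By (i) they lie in $S$, so
$$
2\langle x_n,u-v\rangle=\|x_n-v\|^2-\|x_n-u\|^2+\|u\|^2-\|v\|^2
$$
converges. Because $\sigma_n\to+\infty$, the averages $\langle z_n,u-v\rangle$ converge as well. Computing their limit along the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$. $\square$

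For method (1), inequality (3) is essentially [8, (8)]. For method (2), the estimate in [8] pairs the weight $\lambda_n$ with $x_{n-1}$. Inequality (3) pairs it with $x_n$, as the definition of $z_n$ requires, so no shift of indices has to be justified.

**Corollary 3.** *Let $\{\lambda_n\}$ be as in Theorem 2, and let $\{x_n\}$ be generated by (1) or by (2).*

- *If $A+B$ is maximal monotone and has a zero, then $\{z_n\}$ converges weakly to a zero of $A+B$ (Passty [10]; Lehdili and Lemaire [7]).*
- *If $A=\partial f$ and $B=\partial g$, where $f,g$ are proper lower semicontinuous convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$, then every weak limit of a subsequence of $\{z_n\}$ minimizes $f+g$.*

*Proof.* In the first case $A\underset{e}{+}B=A+B$, so each $u\in S$ admits $a\in Au$ with $-a\in Bu$. Then (3) with $\varepsilon=0$ gives (4) with $M=\|a\|$, and the rest of the proof of (ii) applies. The second case is (i), because $A\underset{e}{+}B=\partial(f+g)$. $\square$

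We end by showing that the boundedness assumption in (ii) cannot be omitted, even for subdifferentials.

**Example 4.** In $X=\mathbb R^2$, let $f$ be the indicator function of $\{0\}\times\mathbb R$, and let
$$
g(t,r)=-2\sqrt{tr}\quad\text{if }t,r\ge0,\qquad g(t,r)=+\infty\quad\text{otherwise}.
$$
Take $A=\partial f$ and $B=\partial g$. Both domains contain the origin, since $(-1,-1)\in\partial g(0,0)$. The extended sum $\partial(f+g)$ is maximal monotone, and $S=\{0\}\times[0,+\infty)$. Choose $\lambda_n=n^{-3/4}$, which is square summable but not summable, and $x_0=(0,1)$.

Write $x_n=(t_n,r_n)$, and assume inductively that $t_{n-1}\ge0$ and $r_{n-1}\ge1$. The point $(\tau,\rho)=J^B_{\lambda_n}x_{n-1}$ minimizes $\lambda_ng+\frac12\|\cdot-x_{n-1}\|^2$. On its domain $g$ is nonincreasing in the second variable, so $\rho\ge r_{n-1}$. Its slope in the first variable at $(0,\rho)$ is $-\infty$, so $\tau>0$. The optimality conditions therefore read
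$$
\tau=t_{n-1}+\lambda_n\sqrt{\rho/\tau},\qquad\rho=r_{n-1}+\lambda_n\sqrt{\tau/\rho}.
$$
The first gives $\tau^3\ge\lambda_n^2\rho$, and then the second gives $\rho-r_{n-1}\ge\lambda_n^{4/3}\rho^{-1/3}$.

Now $x_n=(0,\rho)$ for (1), and $x_n=\frac12(\tau,\,r_{n-1}+\rho)$ for (2). In both cases $t_n\ge0$, $\rho\le2r_n$ and
$$
r_n-r_{n-1}\ge\frac{\rho-r_{n-1}}2\ge\frac1{2n\,(2r_n)^{1/3}} .
$$
Hence $\{r_n\}$ increases, and it cannot be bounded because $\sum 1/n=+\infty$. So $r_n\to+\infty$, and $\|z_n\|\to+\infty$ for both methods.

The variational sum of $A$ and $B$ also equals $\partial(f+g)$ by [1]. Consequently, the convergence assertions in the last two items of Corollary 3 of the report [8] require an additional hypothesis, such as the one in Theorem 2(ii).
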